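\documentclass[a4paper,12pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Me}{\mathrm{Me}}
\newcommand{\Mee}{\widehat{\mathrm{Me}}}
\newcommand{\Fe}{\widehat{F}}
\newcommand{\Nc}{\overline{N}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\1}{\mathbf 1}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\renewcommand{\P}{\mathrm{P}}
\DeclareMathOperator\E{E}
\DeclareMathOperator\Var{Var}
\DeclareMathOperator\Cov{Cov}

\begin{document}

\title{A short proof of the asymptotic properties of the median-based intensity estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
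\maketitle

\begin{abstract}
This paper revisits the estimation of the intensity of a stationary point process by the median of jittered cell counts. We give a short proof of the Bahadur representation and of the asymptotic normality obtained by Coeurjolly. The representation follows from a single variance bound, without any central limit theorem. Normality follows from the same bound, a scalar limit theorem in one cell and a comparison with a binomial variable. No moment of order larger than two is needed. Like the original argument, our proof of normality requires the asymptotic variance of the counts to be positive. We show that this is automatic unless the number of cells grows faster than their side length, and we leave the remaining degenerate case open.

\medskip\noindent\textit{Keywords:} Bahadur representation; Sample median; Spatial point processes; Strong mixing.
\end{abstract}

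\section{Introduction}

A spatial point process describes a random set of locations, such as the positions of the trees in a forest. When the process is stationary, the mean number of points per unit volume is a constant $\lambda$, called the intensity. The usual estimator of $\lambda$ divides the number of observed points by the volume of the window. It is sensitive to a patch of spurious or missing points.

To reduce this sensitivity, \citet{C17} cuts the window into $k_n$ cubic cells of volume $c_n$ and takes the median of the cell counts. The counts are first jittered by uniform variables, following \citet{S50} and \citet{MS05}. His main result, Theorem~4.3 (we use the numbering of the arXiv version), gives a Bahadur representation for this median and the asymptotic normality of the resulting estimator. Later, \citet{BC16} treated determinantal processes with compactly supported kernel, and \citet{CR20} studied the median of a jittered Poisson variable. For general mixing processes we know of no proof other than the original one.

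That proof compares the count in a cell with the count in a slightly smaller cube. It computes the asymptotic covariance matrix of this pair (Lemma~A.1 there). Since the matrix is singular, it derives a multivariate central limit theorem with degenerate limit (Theorem~A.2 there) from a result of \citet{K06}, and then evaluates a Gaussian orthant probability. Blocking yields a central limit theorem for the empirical distribution function. The Bahadur representation comes last, and uses these estimates, a second variance computation and a lemma of \citet{G71}.

Our proof rests on two observations. First, the assumptions on the density at the median already say that a cell rarely has its count close to the median. One variance bound then gives the Bahadur representation, with no limit theorem. Second, the joint law of the two counts is not needed. After centering, their difference is negligible by Chebyshev's inequality, so they have the same sign unless the cell count is close to its mean. Hence the covariance asymptotics, the multivariate theorem and the orthant formula all disappear. The only limit theorem we quote is the scalar one of \citet{B82}, for one bounded stationary field. From \citet{C17} we keep the shrinking of the cells, with the same rate, which is a form of Bernstein's blocking method \citep[see][]{IL71}. Passing from the empirical distribution function to the quantile by monotonicity is the idea of \citet{G71}.

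The original proof uses two properties that are not among its hypotheses, both in Step~1 of the proof of its Theorem~4.2. The first is that the counts in unit cubes are bounded. This fails for the Poisson process, and the hypotheses provide only a second moment. We dispense with this property by Lemma~\ref{lem:tail}, which can be skipped by a reader who grants it. The second is that the limiting covariance matrix has rank one, that is, the asymptotic variance $\sigma^2$ of the counts is positive. We do not need this for the Bahadur representation, but we do need it for normality. It holds for Cox processes, and we prove that it follows from the stated hypotheses unless $k_n/c_n^{1/d}\to\infty$. Thus one case of the printed statement is covered neither by the original argument nor by ours: normality when $\sigma^2=0$ and $k_n/c_n^{1/d}\to\infty$.

Sections~\ref{sec:background} and~\ref{sec:estimator} fix the notation and define the estimator. Section~\ref{sec:asymp} states the assumptions and the results, and Section~\ref{sec:conclusion} concludes. The proofs are in Appendix~\ref{app:proofs}. Appendix~\ref{app:comments}, on which they do not depend, deals with the positivity of $\sigma^2$.

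\section{Background on spatial point processes}\label{sec:background}

Let $\bX$ be a stationary point process on $\R^d$ with intensity $\lambda\in(0,\infty)$. For a bounded Borel set $A$ with volume $|A|$, we write $N(A)$ for the number of points in $A$ and $\Nc(A)=N(A)-\lambda|A|$. For $j\in\Z^d$, $|j|$ is the maximum norm, and $\#J$ is the cardinality of $J\subset\Z^d$. The letter $\kappa$ stands for a finite constant whose value may change at each occurrence.

If $\bX$ has a pair correlation function $g$, then
\[
\Cov(N(A),N(B))=\lambda|A\cap B|+\lambda^2\int_A\int_B(g(u-v)-1)\dd u\dd v .
\]
Let $N_j=N(j+[-1/2,1/2)^d)$ and $\gamma_j=\Cov(N_0,N_j)$ for $j\in\Z^d$. When $g-1$ is integrable, the formula above gives
\begin{equation}\label{eq:second}
\Var N(A)\le\kappa|A|,\qquad \sum_j|\gamma_j|<\infty,\qquad \sum_j\gamma_j=\sigma^2,
\end{equation}
where $\sigma^2=\lambda+\lambda^2\int_{\R^d}(g(u)-1)\dd u$. In particular $\Var N(A)/|A|\to\sigma^2$ along growing cubes. A Cox process satisfies $\Var N(A)\ge\lambda|A|$, so that $\sigma^2\ge\lambda>0$.

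\section{Median-based estimator of $\lambda$}\label{sec:estimator}

The process is observed in $W_n=\bigcup_{k\in\mathcal K_n}C_{n,k}$, where $0\in\mathcal K_n\subset\Z^d$, $\#\mathcal K_n=k_n$ and
\[
C_{n,k}=c_n^{1/d}\big(k+[-1/2,1/2]^d\big).
\]
Thus $|W_n|=k_nc_n$. Let the $U_k$ be independent uniform variables on $[0,1]$, independent of $\bX$. Put $Z_{n,k}=N(C_{n,k})+U_k$ and $\bZ=(Z_{n,k},\,k\in\mathcal K_n)$. Each $Z_{n,k}$ has the law of $Z=Z_{n,0}$, whose density is
\[
f_Z(t)=\P(N(C_{n,0})=\lfloor t\rfloor).
\]
We write $F_Z$ for the distribution function of $Z$ and $\Me_Z=\inf\{t:F_Z(t)\ge1/2\}$. By continuity, $F_Z(\Me_Z)=1/2$. The empirical counterparts are
\[
\Fe(t;\bZ)=\frac1{k_n}\sum_{k\in\mathcal K_n}\1(Z_{n,k}\le t),\qquad
\Mee(\bZ)=\inf\{t:\Fe(t;\bZ)\ge1/2\},
\]
and the estimator is $\widehat\lambda^J=\Mee(\bZ)/c_n$.

\section{Asymptotic results}\label{sec:asymp}

\subsection{General assumptions and discussion}

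Let $\alpha_{p,q}(m)$ be the supremum of $|\P(A_1\cap A_2)-\P(A_1)\P(A_2)|$ over events $A_1,A_2$ determined by $\bX\cap\Lambda_1$ and $\bX\cap\Lambda_2$ respectively, where $\Lambda_1,\Lambda_2$ are Borel sets at distance at least $m$ with $|\Lambda_1|\le p$ and $|\Lambda_2|\le q$. The following assumptions are those of \citet{C17}. They involve constants $0<\eta'<\eta$ and $0\le\ell<1/2$.

\begin{itemize}
\item[(i)] $k_n\to\infty$, $c_n\to\infty$ and $k_n=o\big(c_n^{\min(\eta'/2,\,1-2\ell)}\big)$.
\item[(ii-1)] $\Me_Z-\lambda c_n=\mathcal O(c_n^\ell)$.
\item[(ii-2)] $f_Z(t_n)/f_Z(\lambda c_n)\to1$ for every sequence $t_n=\lambda c_n+\mathcal O(\sqrt{c_n/k_n})$.
\item[(ii-3)] For large $n$, $\sqrt{c_n}f_Z(\Me_Z)$ lies between two positive constants.
\item[(iii)] The pair correlation function exists and $g-1$ is integrable on $\R^d$.
\item[(iv)] Both $\sup_{p\ge1}\alpha_{p,p}(m)/p$ and $\alpha_{2,\infty}(m)$ are $\mathcal O(m^{-d(1+\eta)})$.
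\end{itemize}

Put $w_n=\sqrt{c_n/k_n}$. By (i), $c_n^\ell=o(w_n)$, and in particular $w_n\to\infty$. We use (ii-1) and (ii-2) in the following form: for every $A>0$,
\begin{equation}\label{eq:flat}
\Me_Z-\lambda c_n=o(w_n),\qquad
\sup_{|t-\Me_Z|\le Aw_n}\left|\frac{f_Z(t)}{f_Z(\Me_Z)}-1\right|\to0 .
\end{equation}
For the second statement, apply (ii-2) to $\Me_Z$ and to a point where the supremum is attained.

The next result concerns a single cell. Its part (b) serves only to delimit the condition $\sigma^2>0$.

\begin{proposition}\label{prop:cell}
(a) Under (iii) and (iv), if $c_n\to\infty$, then $c_n^{-1/2}\,\Nc(C_{n,0})\to\mathcal N(0,\sigma^2)$ in distribution.\\
(b) Under (i)--(iv), if $\liminf_n k_n/c_n^{1/d}<\infty$, then $\sigma^2>0$. In particular, (i)--(iv) imply $\sigma^2>0$ when $d=1$ or $\eta\le2/d$.
\end{proposition}

\subsection{Results}

The two theorems below carry the same numbers as in \citet{C17}.

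\begin{theorem}\label{thm:cdf}
Assume (i), (iii), (iv) and $\sigma^2>0$. If $t_n=\lambda c_n+o(\sqrt{c_n})$, then, in distribution,
\[
\sqrt{k_n}\big(\Fe(t_n;\bZ)-F_Z(t_n)\big)\to\mathcal N(0,1/4).
\]
\end{theorem}

\begin{theorem}\label{thm:main}
Assume (i)--(iv).\\
(a) The sample median satisfies
\[
\Mee(\bZ)-\Me_Z=\frac{1/2-\Fe(\Me_Z;\bZ)}{f_Z(\Me_Z)}+o_\P\left(\sqrt{\frac{c_n}{k_n}}\right).
\]
(b) Let $s_n=\sqrt{c_n}\,\P(N(C_{n,0})=\lfloor\lambda c_n\rfloor)$. If $\sigma^2>0$, then, in distribution,
\[
|W_n|^{1/2}s_n\big(\widehat\lambda^J-\lambda\big)\to\mathcal N(0,1/4).
\]
\end{theorem}

The proof of Theorem~\ref{thm:main}(a) gives more than is stated. It does not use (iii), the bound on $\alpha_{2,\infty}$, or the restriction $k_n=o(c_n^{\eta'/2})$.

\section{Conclusion}\label{sec:conclusion}

The Bahadur representation of the jittered median needs only a locally flat density and weak dependence between cells that do not touch. For the limit $\mathcal N(0,1/4)$, adjacent cells must decouple as well. This is the one place where the law of a cell count matters, and all we use is that its normalized limit has median zero and no atom there.

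When $\sigma^2=0$ that limit is the point mass at zero. Proposition~\ref{prop:cell}(b) shows that Assumption (ii) then fails if $k_n=\mathcal O(c_n^{1/d})$. We do not know whether it must also fail for larger $k_n$. A positive answer would remove the condition $\sigma^2>0$ from Theorem~\ref{thm:main}(b).

\appendix

\section{Proofs}\label{app:proofs}

Throughout, $n$ is large, and sums and products over $k$ range over $\mathcal K_n$.

\subsection{Auxiliary results}

We quote two classical facts. The first is the covariance inequality \citep[Theorem~17.2.1]{IL71}: if $V_1,V_2$ are complex variables of modulus at most one, measurable with respect to two $\sigma$-algebras with strong mixing coefficient $\alpha$, then $|\E V_1V_2-\E V_1\E V_2|\le16\alpha$. Suppose that $V_1,V_2$ are determined by $\bX$ on two sets of volume at most $v$ and at distance at least $r$, where $v,r\ge1$. Then (iv) gives
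\begin{equation}\label{eq:mix}
|\E V_1V_2-\E V_1\E V_2|\le\kappa\,v\,r^{-d(1+\eta)}.
\end{equation}
The second fact is a special case of the theorem of \citet{B82}. Let $Q_b=\{j\in\Z^d:|j|\le b\}$ for integers $b\ge1$.

\begin{theorem}[Bolthausen]\label{thm:bolt}
Let $(Y_j)_{j\in\Z^d}$ be a bounded stationary real field. Suppose that its coefficients $\alpha_{2,\infty}(m)$, defined with cardinalities in place of volumes, are $\mathcal O(m^{-d(1+\eta)})$ for some $\eta>0$. Then, as $b\to\infty$, the variance of $(\#Q_b)^{-1/2}\sum_{j\in Q_b}(Y_j-\E Y_j)$ has a finite limit $\tau^2\ge0$, and this variable converges in distribution to $\mathcal N(0,\tau^2)$.
\end{theorem}

Both Theorems~\ref{thm:cdf} and~\ref{thm:main} rest on the following bound.

\begin{lemma}\label{lem:var}
Assume the first bound in (iv). For $k\in\mathcal K_n$, let $D_k\in[-1,1]$ be a function of $(\bX\cap C_{n,k},U_k)$. Then
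\[
\Var\Big(k_n^{-1/2}\sum_kD_k\Big)\le3^d\max_k\E|D_k|+\kappa c_n^{-\eta}.
\]
\end{lemma}

\begin{proof}
Fix $k$. At most $3^d$ indices $j$ satisfy $|j-k|\le1$, and for each of them $\Cov(D_j,D_k)\le\max_i\E|D_i|$. If $|j-k|\ge2$, the two cells are at distance at least $|j-k|c_n^{1/d}/2$. After integrating out $U_j$ and $U_k$, \eqref{eq:mix} gives $\Cov(D_j,D_k)\le\kappa c_n^{-\eta}|j-k|^{-d(1+\eta)}$, which is summable in $j$.
\end{proof}

The last auxiliary result lets us truncate unbounded counts. For variables of arbitrary sign, summable covariances and fast mixing do not imply a central limit theorem \citep{H83}. We use the fact that counts are nonnegative, through a one-sided variant of the argument behind the covariance inequality of \citet{R93}. For $s\ge0$ and finite $J\subset\Z^d$, put
\[
I_j(s)=\1(N_j>s),\qquad T_j(s)=\max(N_j-s,0),\qquad T_J(s)=\sum_{j\in J}T_j(s).
\]

\begin{lemma}\label{lem:tail}
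Under (iii) and (iv), $\sup_{J\neq\emptyset}\Var T_J(L)/\#J\to0$ as $L\to\infty$.
\end{lemma}

\begin{proof}
Let $v_M$ be the supremum of $\Var T_J(s)/\#J$ over $s\ge0$ and $1\le\#J\le M$. It is finite, since $v_M\le M\E N_0^2$. Below, $\#J\le M$ and the constants do not depend on $M$.

\smallskip\noindent\textit{Step 1.}
Suppose that $r\le|j-i|<2r$ for all $j\in J$, where $r\ge1$. Put $S=T_J(s)$ and $p=\P(N_0>s)$. For every $t$, $-\Cov(I_i(s),\1(S>t))$ is at most $p\,\P(S>t)$. By the bound on $\alpha_{2,\infty}$, it is also at most $a=\min(p,\kappa r^{-d(1+\eta)})$. Since $S\ge0$, we integrate over $t>0$, using Chebyshev's inequality for $t=\E S+u$:
\[
-\Cov(I_i(s),S)\le a\E S+\int_0^\infty\min\Big(a,\frac{p\Var S}{u^2}\Big)\dd u
=a\E S+2\sqrt{ap\Var S}.
\]
Here $\E S\le\kappa r^d\E T_0(s)$ and $\Var S\le\kappa r^dv_M$. Moreover $a\le\kappa p^\theta r^{-d(1+\eta')}$, where $\theta=(\eta-\eta')/(1+\eta)$. With
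\[
\beta=d\eta'/2,\qquad h(s)=\E T_0(s)+\P(N_0>s)^{(1+\theta)/2},
\]
we obtain
\begin{equation}\label{eq:onesided}
-\Cov(I_i(s),T_J(s))\le\kappa\,(1+\sqrt{v_M})\,r^{-\beta}h(s).
\end{equation}
Summing over the shells of radii $r,2r,4r,\dots$ shows that \eqref{eq:onesided} holds whenever $|j-i|\ge r$ for all $j\in J$. Also $\int_0^\infty h(s)\dd s<\infty$, because $\int_0^\infty\E T_0(s)\dd s=\E N_0^2/2$ and $\P(N_0>s)\le\E N_0^2/s^2$.

\smallskip\noindent\textit{Step 2.}
The function $s\mapsto T_j(s)$ is Lipschitz with derivative $-I_j(s)$ almost everywhere. The product rule and Fubini's theorem give
\begin{equation}\label{eq:product}
\Cov(T_i(L),T_j(L))=\gamma_{j-i}-\int_0^L\big\{\Cov(I_i(s),T_j(s))+\Cov(I_j(s),T_i(s))\big\}\dd s .
\end{equation}
Sum this over the pairs $i,j\in J$ with $|j-i|\ge r$ and apply \eqref{eq:onesided}. Bound the covariance of each remaining pair by $\E[T_0(L)^2]$. This yields
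\begin{equation}\label{eq:tail}
\frac{\Var T_J(L)}{\#J}\le\kappa r^d\E[T_0(L)^2]+\sum_{|j|\ge r}|\gamma_j|+\kappa(1+\sqrt{v_M})r^{-\beta}.
\end{equation}
Taking $r=1$ and the supremum over $L$ and $J$, we get $v_M\le\kappa(1+\sqrt{v_M})$. Hence $\sup_Mv_M<\infty$. Now let $L\to\infty$ and then $r\to\infty$ in \eqref{eq:tail}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cell}(a)}

\begin{proof}
Let $S_b=(\#Q_b)^{-1/2}\sum_{j\in Q_b}(N_j-\lambda)$, so that $\Var S_b\to\sigma^2$. Let $S_b^L$ be the centered and normalized sum formed in the same way from $\min(N_j,L)=N_j-T_j(L)$. By Lemma~\ref{lem:tail}, $\varepsilon_L=\sup_b\|S_b-S_b^L\|_2\to0$ as $L\to\infty$. By Theorem~\ref{thm:bolt}, $S_b^L\to\mathcal N(0,\tau_L^2)$, and $|\tau_L-\sigma|\le\varepsilon_L$ by the triangle inequality. Therefore
\[
\limsup_{b\to\infty}\big|\E e^{\mathrm iuS_b}-e^{-\tau_L^2u^2/2}\big|\le|u|\,\varepsilon_L ,
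\]
and letting $L\to\infty$ gives $S_b\to\mathcal N(0,\sigma^2)$. Finally, take the largest $b$ with $2b+1\le c_n^{1/d}$. The unit cubes indexed by $Q_b$ fill $C_{n,0}$ up to a set of volume $\mathcal O(c_n^{1-1/d})$. By \eqref{eq:second}, the centered count of this set is $o_\P(\sqrt{c_n})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cdf}}

\begin{proof}
Define $r_n$ by $r_n^{d(1+\eta)}=c_n^{1+\eta'}$, so that $1\le r_n=o(c_n^{1/d})$. Let $C_{n,k}^-$ be the cube concentric with $C_{n,k}$ and with side $c_n^{1/d}-r_n$. Put $B_k=\1(\Nc(C_{n,k}^-)\le0)$ and $p_n=\E B_k$.

\smallskip\noindent\textit{Step 1.}
We have
\begin{align*}
\1(Z_{n,k}\le t_n)&=\1\big(\Nc(C_{n,k})\le t_n-\lambda c_n-U_k\big),\\
B_k&=\1\big(\Nc(C_{n,k})\le\Nc(C_{n,k}\setminus C_{n,k}^-)\big),
\end{align*}
and the joint law of the variables involved does not depend on $k$. Both thresholds are $o_\P(\sqrt{c_n})$, the second by \eqref{eq:second}. By Proposition~\ref{prop:cell}(a), $\Nc(C_{n,k})/\sqrt{c_n}$ has a symmetric limit with no atom at zero. So both indicators equal $\1(\Nc(C_{n,k})\le0)$ with probability tending to one, and $p_n\to1/2$. Lemma~\ref{lem:var}, applied to their difference, gives
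\[
\sqrt{k_n}\big(\Fe(t_n;\bZ)-F_Z(t_n)\big)=k_n^{-1/2}\sum_k(B_k-p_n)+o_\P(1).
\]

\noindent\textit{Step 2.}
Fix $u\in\R$ and let $V_k=\exp\{\mathrm iu(B_k-p_n)/\sqrt{k_n}\}$. The cubes $C_{n,k}^-$ are at distance at least $r_n$ from one another, and their total volume is at most $k_nc_n$. Splitting off one factor at a time with \eqref{eq:mix}, we get from (i)
\[
\Big|\E\prod_kV_k-\prod_k\E V_k\Big|\le k_n\cdot\kappa\,k_nc_n\,r_n^{-d(1+\eta)}=\kappa\,k_n^2c_n^{-\eta'}\to0 .
\]
The second product is the characteristic function of a centered and scaled binomial variable:
\[
\prod_k\E V_k=\Big(1-\frac{p_n(1-p_n)u^2}{2k_n}+\mathcal O(k_n^{-3/2})\Big)^{k_n}\to e^{-u^2/8}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
(a) Let $\delta_n=1/(\sqrt{k_n}f_Z(\Me_Z))$. By (ii-3), $\delta_n/w_n$ is bounded away from zero and infinity. For $y\in\R$ put
\[
G_n(y)=\sqrt{k_n}\big(\Fe(\Me_Z+y\delta_n;\bZ)-1/2\big),\qquad
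Y_n=\frac{\Mee(\bZ)-\Me_Z}{\delta_n}.
\]
By the definition of the sample median, $Y_n\le y$ if and only if $G_n(y)\ge0$. The variable $G_n(0)$ is centered and has bounded variance by Lemma~\ref{lem:var}, so it is tight.

For fixed $y$, \eqref{eq:flat} gives $\E G_n(y)\to y$. The variables
\[
D_k=\1(Z_{n,k}\le\Me_Z+y\delta_n)-\1(Z_{n,k}\le\Me_Z)
\]
have constant sign, so $\E|D_k|=|\E G_n(y)|/\sqrt{k_n}\to0$. By Lemma~\ref{lem:var},
\begin{equation}\label{eq:linear}
G_n(y)=G_n(0)+y+o_\P(1).
\end{equation}
Fix $\varepsilon,A>0$. With probability tending to one, the remainder in \eqref{eq:linear} has modulus less than $\varepsilon$ at all the points $y\in\varepsilon\Z$ with $|y|\le A+2\varepsilon$. Suppose that this holds and that $|G_n(0)|\le A$. Choose two such points with
\[
G_n(0)+y_-\in[-2\varepsilon,-\varepsilon],\qquad G_n(0)+y_+\in[\varepsilon,2\varepsilon].
\]
Then $G_n(y_-)<0<G_n(y_+)$, so $y_-<Y_n\le y_+$ and $|Y_n+G_n(0)|\le2\varepsilon$. By tightness, $Y_n=-G_n(0)+o_\P(1)$. Multiplying by $\delta_n$ gives (a).

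\smallskip\noindent
(b) Since $|W_n|=k_nc_n$ and $s_n=\sqrt{c_n}f_Z(\lambda c_n)$, part (a) and \eqref{eq:flat} give
\[
|W_n|^{1/2}s_n\big(\widehat\lambda^J-\lambda\big)
=\frac{f_Z(\lambda c_n)}{f_Z(\Me_Z)}\Big(Y_n+\frac{\Me_Z-\lambda c_n}{\delta_n}\Big)=-G_n(0)+o_\P(1).
\]
Theorem~\ref{thm:cdf} with $t_n=\Me_Z$ completes the proof.
\end{proof}

\section{Additional comments: positivity of $\sigma^2$}\label{app:comments}

\begin{proof}[Proof of Proposition~\ref{prop:cell}(b)]
Suppose that $\sigma^2=0$, and pass to a subsequence along which $k_n=\mathcal O(c_n^{1/d})$. Increasing $\eta'$ slightly preserves (i), so we may assume that $\beta=d\eta'/2\ne1$.

Let $r\ge1$ and let $J=-J$ be a finite subset of $\{j:|j|\ge r\}$. Sum \eqref{eq:product} over $j\in J$ with $i=0$. By stationarity and symmetry, the two terms of the integrand have the same sum. Apply \eqref{eq:onesided}, where $\sup_Mv_M<\infty$, and let $L\to\infty$. The left-hand side tends to zero, and we obtain
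\[
-\sum_{j\in J}\gamma_j\le\kappa(1+r)^{-\beta}.
\]
Since $\sum_j|\gamma_j|<\infty$, this extends to infinite symmetric $J$ and to all $r\ge0$.

The weights $\omega_j=1-\#(Q_b\cap(Q_b+j))/\#Q_b$ are symmetric and satisfy $0\le\omega_j\le\min(1,d|j|/b)$. Using $\sum_j\gamma_j=0$, we get
\begin{align*}
\frac{\Var\sum_{j\in Q_b}N_j}{\#Q_b}
&=\sum_j(1-\omega_j)\gamma_j
=\int_0^1\Big(-\sum_{j:\,\omega_j>t}\gamma_j\Big)\dd t\\
&\le\kappa\int_0^1(1+tb/d)^{-\beta}\dd t=\mathcal O(b^{-1}+b^{-\beta}).
\end{align*}
Choose $b$ as in the proof of part (a), and bound the variance of the count in the rest of the cell by \eqref{eq:second}. Then
\[
\Var N(C_{n,0})=\mathcal O\big(c_n^{1-1/d}+c_n^{1-\eta'/2}\big)=\mathcal O(w_n^2).
\]
As $w_n\to\infty$ and $\Me_Z-\lambda c_n=o(w_n)$, the sequence $(Z-\Me_Z)/w_n$ is bounded in $L^2$. But \eqref{eq:flat} and (ii-3) give $\P(|Z-\Me_Z|\le Aw_n)=\mathcal O(k_n^{-1/2})\to0$ for every $A$. This contradicts Chebyshev's inequality.

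Finally, if $d=1$ or $\eta\le2/d$, then (i) gives $k_n=o(c_n^{1/d})$.
\end{proof}

\end{document}
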